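# The optimal accuracy of substitution and indel rate estimation from the k-mer spectra of random sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Hera, Medvedev, Koslicki and Blanca estimate the substitution, deletion and insertion rates of a sequence of length $L$ with error of order $L^{-1/2}$. Their guarantee uses counts that depend on the hidden mutation history. We determine what can be achieved from the exact $k$-mer count vectors of the two sequences. We assume that the original sequence is i.i.d. with known letter frequencies, and that the rates lie in a fixed compact set of positive values below saturation.

If every $k$-mer has expected count at least $L^\varepsilon$, the optimal error is $\Gamma_k^{-1/2}$, up to factors polylogarithmic in $L$. Here $\Gamma_k\le4^k$ is one plus the $\chi^2$-information between two homologous $k$-mers. For uniform letters, $\Gamma_k=\rho^{k+o(k)}$ with an explicit $\rho\in(1,4)$. At $k=\alpha\log_4L$, the optimal error for uniform letters is $L^{-(\alpha/2)\log_4\rho+o(1)}$ if $\alpha<1$ and $L^{-1/2+o(1)}$ if $\alpha>1$. Its exponent therefore jumps at $\alpha=1$.

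**Keywords and phrases** k-mers, mutation rate, indel, alignment-free, lower bound, phase transition

## 1 Introduction

Tools such as Mash [16] estimate mutation rates from $k$-mers without aligning the sequences. Most of their theory concerns substitutions, including recent work on repeats and on reads [4, 20, 18]. Hera, Medvedev, Koslicki and Blanca [12] added insertions and deletions. For constant $k$ and unbalanced base composition, they proved that closed-form estimators of all three rates have error of order $L^{-1/2}$.

Their estimators use the number $N$ of length-$k$ windows with no mutation, and the number $D$ of windows whose only mutation is one deletion. Neither is observed. The authors approximate them by aligning unitigs, and they pose the problem of obtaining them from $k$-mers. This raises the question of how much of their guarantee is available to any method that sees only $k$-mers.

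The closest negative result is due to Fan, Legried and Roch [11]. Using a local central limit theorem, they show that for fixed $k$, the $k$-mer counts cannot consistently determine a phylogeny under a two-state substitution model. They have a similar result for sequence lengths under indels [10]. A classical relative is the scarcity of information in the margins of a $2\times2$ table [17]. Positive results concern identifiability without indels [1], block statistics that retain positions [7], or the likelihood of the full sequences [2]. We know of no earlier determination of the optimal error under indels when $k$ grows with $L$.

We prove matching upper and lower bounds for i.i.d. sequences (Theorem 3). For uniform letters, they cover $k=\alpha\log_4L$ for every $\alpha\ne1$ (Corollary 4). Suppose, for example, that all three rates are $0.05$. As $\alpha$ rises to $1$, the optimal error improves only to about $L^{-0.39}$. It then drops to $L^{-1/2+o(1)}$. This happens at half the word length needed to reconstruct a random sequence from its spectrum [9].

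The main difficulty is the lower bound. The data are exact integer vectors of dimension up to about $L^{1-\varepsilon}$, so a fixed-dimensional local limit theorem does not apply. We replace it with an iterated entropy argument.

Section 2 defines the model, Section 3 states the results, Section 4 outlines the proof, and Section 5 lists what remains open. The appendices complete the proofs.

## 2 Preliminaries

Let $\pi$ be a known distribution on $\Sigma=\{A,C,G,T\}$, with extreme values $\pi_{\min}>0$ and $\pi_{\max}$. For a word $x$, write $\pi(x)=\prod_i\pi(x_i)$. The string $S$ consists of $L$ independent letters with law $\pi$.

The string $S'$ arises as in [12]. Each letter is independently replaced by a uniformly chosen different letter with probability $p_s$, deleted with probability $p_d$, or kept. Before each position, a uniformly random word is inserted, whose length is geometric on $\{0,1,\dots\}$ with mean $g$. The parameter $p=(p_s,p_d,g)$ lies in a known compact box
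$$\Theta\subset\{p_s,p_d,g>0,\ \tfrac43p_s+p_d<1\}.$$
Put $\lambda=1+g-p_d$ and $\kappa=1-\frac43p_s-p_d$.

We generate the process from independent *columns* of four types. In the table, $a\sim\pi$, and $b$ is uniform and independent of $a$.

| Type | (top, bottom) | Probability |
|---|---|---|
| copy | $(a,a)$ | $q_c=\kappa/(1+g)$ |
| redraw | $(a,b)$ | $q_r=\frac43p_s/(1+g)$ |
| deletion | $(a,-)$ | $q_d=p_d/(1+g)$ |
| insertion | $(-,b)$ | $q_i=g/(1+g)$ |

A *site* is a possibly empty run of insertions followed by one column of another type. The two rows of the first $L$ sites have the law of $(S,S')$.

In an infinite sequence of columns, the bottom letters are i.i.d. with law
$$\pi'=(\kappa/\lambda)\,\pi+(1-\kappa/\lambda)\,\mathrm{Unif}(\Sigma),$$
and they are independent of which columns have a bottom letter. The same holds for the top row with $\pi$. Note that $\pi'\ge\pi_{\min}$.

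The *spectrum* $\mathrm{sp}(x)$ lists the number of occurrences of each $k$-mer in $x$. Our data are $X=\mathrm{sp}(S)$ and $Y=\mathrm{sp}(S')$.

Fix $\varepsilon\in(0,1)$, and put $\Lambda=\ln L$ and $R=\lceil\Lambda^2\rceil$. Constants depend only on $\pi,\Theta,\varepsilon$, and $\tilde O$ hides a factor $\Lambda^{O(1)}$. A quantity is *negligible* if it is $O(L^{-A})$ for every $A$. We take $L$ large throughout.

Let $P_n$ be the joint law of the first $n$ top letters and the first $n$ bottom letters of an infinite column sequence. Define
$$\Gamma_n(p)=\sum_{x,y\in\Sigma^n}\frac{P_n(x,y)^2}{\pi(x)\pi'(y)}.\tag{1}$$

▶ **Lemma 1.**

1. *We have $1\le\Gamma_n\le4^n$ and $\Gamma_{n+1}\le\pi_{\min}^{-2}\Gamma_n$.*
2. *If the two words are read starting from any two fixed columns, the corresponding sum (1) is at most $\Gamma_n$.*
3. *Let $n=O(\Lambda)$, and let $p,p^\circ\in\Theta$ satisfy $|p-p^\circ|_\infty\le\Lambda^{-2}$. Then $P_n^\circ\le O(P_n)$ pointwise, up to a negligible additive term, and $\Gamma_n(p^\circ)=O(\Gamma_n(p))$.*

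## 3 Main result

We first define the estimators. Like the statistic $D_2^*$ of [19], they use centered and weighted products of word counts. Like those of [12], they cancel an unknown factor by taking ratios.

Choose $\psi:\Sigma\to\mathbb R$ with mean zero under both $\pi$ and the uniform law, and with $\mathbf E_\pi\psi^2=1$. Given a weight $h:\Sigma^n\times\Sigma^n\to[0,\infty)$, set
$$F_{00}(x,y)=\psi(x_1)\psi(y_1)\,h(x_2\cdots x_{n+1},\,y_2\cdots y_{n+1}),$$
$$F_{ab}(x,y)=\psi(x_1)\psi(y_1)\,F_{00}(x_{>a},y_{>b}),\qquad ab\in\{11,21,12\}.$$

▶ **Lemma 2.** *Let $x,y$ be the rows of an infinite column sequence. Given the column types, $F_{ab}(x_{\ge i},y_{\ge j})$ has mean zero unless $x_i$ and $y_j$ share a copy column. For every $i$,*
$$\sum_j\mathbf E\,F_{ab}(x_{\ge i},y_{\ge j})=\kappa\,m_{ab}\,\mathbf E_{P_n}h,$$
*where $(m_{00},m_{11},m_{21},m_{12})=(1,\ q_c,\ q_dq_c,\ q_iq_c)$.*

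For $n=k-3$, the sums $T_{ab}=\sum_{x,y}X(x)Y(y)F_{ab}(x,y)$ are observable. Solving for the rates gives
$$\hat g=\frac{T_{12}}{T_{11}-T_{12}},\qquad \hat p_d=\frac{T_{21}}{T_{11}-T_{12}},\qquad \hat p_s=\frac34\Big(1-\hat p_d-(1+\hat g)\frac{T_{11}}{T_{00}}\Big).\tag{2}$$
We project the result onto $\Theta$, and return any point of $\Theta$ if a denominator vanishes. Appendix B chooses $h$ without knowing $p$. For large $k$, it first extends the words along unbranched paths of the de Bruijn graph. Balanced base composition causes no singularity in (2).

For the lower bound we move along the line
$$p(\theta)=(p_s-\tfrac34\theta,\ p_d+\theta,\ g+\theta).$$
All three rates change along it, while $\lambda$, $\kappa$ and $\pi'$ stay fixed.

▶ **Theorem 3.** *In the model of Section 2, let $k=k(L)\ge4$. There is a constant $C$ such that the following hold as $L\to\infty$.*

1. *Suppose $L\pi_{\min}^k\ge L^\varepsilon$ and $p$ is interior to $\Theta$. Put $\delta=\Lambda^{-C}\Gamma_k(p)^{-1/2}$. The laws of $(X,Y)$ under $p$ and $p(\delta)$ have total variation distance $o(1)$. This remains true if the first and last $k$ letters of both strings are also revealed.*
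2. *Suppose $L\pi_{\min}^k\ge1$. There is an estimator $\hat p(X,Y)$ such that, for every $p\in\Theta$, we have $|\hat p-p|_\infty\le\Lambda^C\Gamma_k(p)^{-1/2}$ with probability $1-o(1)$.*
3. *Suppose $L\pi_{\max}^k\le L^{-\varepsilon}$ and $k\le\sqrt L$. There is an estimator, using only the two sets of $k$-mers, such that for every $p\in\Theta$ we have $|\hat p-p|_\infty\le\Lambda^CL^{-1/2}$ with probability $1-o(1)$.*

By part 1, every estimator of any one rate errs by at least $3\delta/8$, with probability at least $\frac12-o(1)$, under $p$ or under $p(\delta)$. We call an error *optimal* if it is attained and has a matching lower bound of this kind. In the range of part 1,
$$\delta\ge\Lambda^{-C}2^{-k}\ge\Lambda^{-C}L^{-(1-\varepsilon)/2}.$$

For constant $k$, Corollary 3 of [12] bounds the probability of an error $\delta$ by $O(e^{-\gamma\delta^2L})$. Its hypothesis on $S$ holds with high probability when $\pi(A)<1/4$. Part 1 shows that no function of the spectra satisfies such a bound uniformly near $p$. The data in part 1 determine the lengths and letter counts used in [12], so the obstruction lies in $N$ and $D$.

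For uniform letters we can evaluate the exponent. Put $q_m=q_c+q_r$ and
$$G(x,y)=\frac{3q_c^2xy}{\sqrt{(1+q_d^2x-q_i^2y-q_m^2xy)^2-4x(q_d+q_iq_my)^2}},$$
with $G(1,1)=\infty$. Define $\rho$ by
$$1/\rho=\max\{xy:\ 0\le x,y\le1,\ G(x,y)\le1\}.\tag{3}$$

▶ **Corollary 4.** *Let $\pi$ be uniform and let $p$ be interior to $\Theta$. Then $\Gamma_n=\rho^{n+o(n)}$ and $1<\rho<4$. For $k=\lfloor\alpha\log_4L\rfloor$ with fixed $\alpha>0$, the optimal error for each rate is*
$$L^{-(\alpha/2)\log_4\rho+o(1)}\quad\text{if }\alpha<1,\qquad\qquad L^{-1/2+o(1)}\quad\text{if }\alpha>1.$$
*If $p_d=g$, then $\rho=t^{-2}$, where $t$ is the root in $(0,1)$ of*
$$(1+q_mt)^2\big((1-q_mt)^2-4q_d^2t\big)=9q_c^4t^4.$$

At $p_s=p_d=g=0.05$, this gives $\rho\approx2.97$ and $\frac12\log_4\rho\approx0.39$.

## 4 Proof outline of main theorem and corollary

This section derives part 1 from four lemmas and then proves the corollary. The lemmas and parts 2 and 3 are proved in Appendix B. Lemmas 5–8 assume the hypotheses of part 1.

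We change the parameter on one half of the sites at a time. The $k$-mers of the other half act as noise that hides the change.

Let $\mathcal W$ consist of two copies of $\Sigma^k$, one for each row. The spectrum of a sequence of columns is then a vector in $\mathbb Z^{\mathcal W}$. Let $\varpi_w$ be $\pi(w)$ or $\pi'(w)$, according to the row of $w$. We use the inner product
$$\langle z,z'\rangle=\sum_{w\in\mathcal W}\frac{z_wz'_w}{L\varpi_w}$$
and the induced Hilbert norm $\|\cdot\|$ on vectors and tensors. We write $|\cdot|_1$ for the $\ell^1$ norm of a vector, tensor or signed measure. Thus $\|z\|\le L^{-\varepsilon/2}|z|_1$. The point mass at $z$ is written $[z]$.

A vector is a *circulation* if, in each row, its inflow equals its outflow at every vertex of the de Bruijn graph on $\Sigma^{k-1}$. Let $\mathcal L$ be the lattice of integer circulations. If two words share their first and last $k-1$ letters, their spectra differ by an element of $\mathcal L$.

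A *noise zone* consists of $\lfloor L/(20R)\rfloor$ *slots* of $2R+1$ columns, separated and flanked by *separators* of $R$ columns. Its parameter is any fixed $p(\theta_0)$ with $0\le\theta_0\le\Lambda^{-2}$. Fix separators that each have at least $k$ letters in both rows. Let $U_j$ be the change in the spectrum caused by placing slot $j$ between its separators. The $U_j$ are independent, lie in $\mathcal L$, and satisfy $|U_j|_1=O(R)$. The spectrum of the zone is a fixed vector plus
$$Z=\sum_jU_j.$$
All bounds below are uniform in the separators.

A *context* $u$ is a pair of $(k-1)$-mers, one for each row. Random contexts have the law $\varpi(u)$ given by $\pi\times\pi'$. For $w\in\mathcal W$, let $w^-$ be $w$ without its first letter. Using the component of $u$ in the row of $w$, put
$$v_{u,w}=\mathrm{sp}(uw)-\mathrm{sp}(uw^-)\in\mathcal L.$$
This is the effect of inserting one letter. The next lemma extracts a fair coin from a slot, as in the Bernoulli part decomposition [8].

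▶ **Lemma 5.** *For every context $u$ and every real circulation $z$,*
$$z=\sum_wz_wv_{u,w}.\tag{4}$$
*There is also a number $c_0=\Omega(1)$ such that each slot can be given the label $(u,w)$ with probability $c_0\varpi(u)\varpi_w$, and no label with the remaining probability, with the following property. Given the label $(u,w)$, we have $U_j=U_j^0+\sigma_jv_{u,w}$, where $\sigma_j$ is a fair bit independent of $U_j^0$.*

The central step shows that the noise has no arithmetic structure that could reveal a small shift.

▶ **Lemma 6.** *There is $c_*=c_*(\varepsilon)>0$ such that, if $Z'$ is the sum of at least $L/\Lambda^3$ of the $U_j$, then*
$$d_{TV}(Z',Z'+z)\le L^{-c_*}|z|_1\qquad\text{for every }z\in\mathcal L.$$

The sum has entropy $O(4^k\Lambda)$, which is much less than the number of coins. It therefore says little about a typical coin, and a typical shift $v_{u,w}$ is hard to detect. This idea comes from the entropy method for random walks [15, 3]. We need the conclusion for every shift, and we obtain it by repeating the argument on shrinking sets of exceptional $k$-mers.

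The exponent $c_*$ is very small. It is nevertheless enough to reduce total variation to finitely many moments, as in moment matching for sums of indicators [6], and the resulting bound is sharp enough for our purpose. Call a signed measure $\nu$ on $\mathcal L$ *short* if $|\nu|_1=\tilde O(1)$ and every point of its support has $\ell^1$ norm $\tilde O(1)$. Write $M_m(\nu)=\int z^{\otimes m}d\nu$, and put $J=\lceil3/c_*\rceil$.

▶ **Lemma 7.** *For every short $\nu$,*
$$|\nu*\mathrm{Law}(Z)|_1=\tilde O\Big(L^{-3}+\sum_{m=0}^{J-1}\|M_m(\nu)\|\Big).$$

The derivative with respect to the parameter of one interior site turns out to have moments of norm $\tilde O(\Gamma_k^{1/2}/L)$. Summing over sites gives the last lemma.

▶ **Lemma 8.** *Let $I$ be an interval of at most $L$ sites. Fix its first $R$ and last $R$ sites, each block having at least $k$ bottom letters. Give the other sites parameter $p(\theta)$, where $0\le\theta\le\Lambda^{-2}$. If $W$ is the spectrum of $I$, independent of $Z$, then*
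$$\Big|\frac d{d\theta}\mathrm{Law}(W+Z)\Big|_1=\tilde O\big(\Gamma_k(p)^{1/2}\big).$$

**Proof of Theorem 3, part 1.** Let $I$ be the half whose parameter is being changed. Changing the parameter of its first and last $R$ sites costs $O(R\delta)$ in total variation. Place a noise zone, which has at most $L/4$ columns, at the start of the other half. Condition on its separators and on the two end blocks of $I$. They have enough letters, except with negligible probability.

The data can now be simulated from $W+Z$. The total of its top row determines the number of top letters in the noise zone, so we can generate the remaining columns of that half. These columns, the separators and the end blocks determine all the remaining $k$-mers. They also determine the ends of both strings. The simulation does not use the parameter on the interior of $I$.

By Lemma 8, the change on $I$ costs $\tilde O(\delta\Gamma_k^{1/2})+o(1)$. This is $o(1)$ for large $C$. Apply the argument to each half in turn. ◀

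**Proof of Corollary 4.** Let $V(a,b)$ be the probability that some initial segment of columns, possibly empty, has exactly $a$ top and $b$ bottom letters. Then
$$\sum_{a,b}V(a,b)s^at^b=(1-q_ds-q_it-q_mst)^{-1}.$$
Extract the coefficient of $t^b$, apply Parseval's identity on the circle $s=\sqrt x\,e^{\mathrm i\phi}$, and sum over $b$. This gives
$$\sum_{a,b}3q_c^2V(a,b)^2x^{a+1}y^{b+1}=\frac1{2\pi}\int_0^{2\pi}\frac{3q_c^2xy\,d\phi}{|1-q_ds|^2-y|q_i+q_ms|^2}=G(x,y).\tag{5}$$
The denominator is at least $(1-q_d\sqrt x)^2-y(q_i+q_m\sqrt x)^2$, which is positive on $[0,1]^2$ except at $(1,1)$. There $G$ tends to infinity, so $\rho>1$.

The numbers $q_mV(a,b)$, for fixed $b$, are probabilities of disjoint events. Hence $G(1,y)\le3(q_c/q_m)^2y/(1-y)$, and $\rho\le1+3(q_c/q_m)^2<4$.

Next take an orthonormal basis $1,\psi_1,\psi_2,\psi_3$ of functions on $\Sigma$, and expand the density of $P_n$ in the product basis. Given the column types, a basis function has mean one if its nonconstant factors form equal pairs in copy columns. Otherwise it has mean zero. Parseval's identity gives
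$$\Gamma_n=\sum_{r\ge0}\ \sum\ \prod_{l=1}^r3q_c^2V(a_l,b_l)^2,\tag{6}$$
where the inner sum is over sequences with $\sum_l(a_l+1)\le n$ and $\sum_l(b_l+1)\le n$. This is a partition function of pinning type; see [14] for the connection between alignment and localization.

Let $(x,y)$ attain (3), so that $G(x,y)=1$. Then (5) and (6) give $\Gamma_n\le(n+1)\rho^n$.

For the converse, regard the terms of (5) as a probability law for the step $(a+1,b+1)$. Its means are finite, and by symmetry of the argument we may call them $\mu_1\le\mu_2$. If $\mu_1<\mu_2$, then $x=1$, since otherwise we could raise $x$ and lower $y$ so as to increase $xy$ and decrease $G$. Take $r=\lfloor(1-\eta)n/\mu_2\rfloor$ in (6). The law of large numbers gives $\Gamma_n\ge\frac12\rho^{(1-2\eta)n}$ for every small fixed $\eta>0$ and large $n$.

The error bounds now follow from Theorem 3, apart from the lower bound for $\alpha>1$. For that bound, the squared Hellinger distance between the laws of one site under $p$ and $p(\delta)$ is $O(\delta^2)$. Thus a change $\delta=o(L^{-1/2})$ is undetectable even from all the columns.

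Finally, let $p_d=g$. By (5), $G$ is symmetric and is convex in $(\ln x,\ln y)$. We may therefore take $x=y=t$, and $G(t,t)=1$ is the stated equation. ◀

## 5 Conclusions

For i.i.d. sequences in which every $k$-mer is polynomially frequent, the spectra carry polynomially less information about the rates than the mutation history does. When $k$-mers are polynomially rare, extending them along unbranched paths recovers error $L^{-1/2}$ up to logarithms. This gives some theoretical support to the use of unitigs in [12].

The results are asymptotic, and the logarithmic factors are large. We make no claim about the practical performance of (2). We also leave open the critical case $\alpha=1$ and, for nonuniform $\pi$, the range of $k$ between parts 1 and 3 of Theorem 3.

## A Standard inequalities

We write $\mathbf I$ for mutual information and $H$ for entropy. Besides the inequalities of Chebyshev and Hoeffding, we use the following facts; see [5] for background.

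**(A1)** Applying the same Markov kernel to $P$ and $Q$ cannot increase $\sum P^2/Q$.

**(A2)** If the components of $\Omega=(\Omega_j)$ are independent, the chain rule gives, for any $O$,
$$\sum_j\mathbf I(\Omega_j;O)\le\mathbf I(\Omega;O)\le\sum_j\mathbf I(\Omega_j;O\mid\Omega_{-j}).$$

**(A3)** Let $\sigma$ be a fair bit, and let the two conditional laws of $O$ have total variation distance $\tau$. Pinsker's inequality gives $\mathbf I(\sigma;O)\ge\tau^2/2$.

**(A4)** Suppose $U$ takes at most $M$ values, and every conditional law of $O$ given $U$ is within total variation $\eta\le1/2$ of one fixed law. Then $\mathbf I(U;O)\le\eta\ln M+H_2(\eta)$, where $H_2$ is binary entropy.

To see this, couple $O$ to a variable $O'$ independent of $U$, with $\Pr[O\ne O']\le\eta$. Conditioning on whether they agree gives $H(U)=H(U\mid O')\le H_2(\eta)+\eta\ln M+H(U\mid O)$.

**(A5)** The Efron–Stein inequality states that $\mathrm{Var}f\le\frac12\sum_t\mathbf E(f-f^{(t)})^2$. Here $f$ is a function of independent inputs, and $f^{(t)}$ has its $t$-th input resampled.

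## B Proof of main result

### B.1 The lower bound

**Proof of Lemma 5.** Let $w_-$ be $w$ without its last letter, and let $e_w$ be a unit coordinate vector. Then
$$v_{u,w}=e_w+\mathrm{sp}(uw_-)-\mathrm{sp}(uw^-).$$
The last two terms cancel when summed against a circulation. This proves (4).

Every column outcome has probability bounded below. We may therefore generate the central column of a slot so that each of the following occurs with a fixed positive probability:

- Draw $a\sim\pi$, and let a fair bit choose between $(-,A)$ and the redraw column $(a,A)$.
- Draw $a\sim\pi'$, and let a fair bit choose between $(A,-)$ and the redraw column $(A,a)$.

In either case the bit inserts $a$ into one row and leaves the other row unchanged. With probability $1-o(1)$, the slot has at least $k-1$ letters of the affected row on each side of its center. Given this event, those letters are i.i.d. with the law of that row.

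Let the preceding $k-1$ letters be one component of $u$, and draw the other component independently. Let $w$ be $a$ followed by the next $k-1$ letters. The bit then adds $v_{u,w}$. Finally, discard labels at random so that the two rows have the same constant $c_0$. ◀

**Proof of Lemma 6.** Split the slots into $\lceil2/\varepsilon\rceil$ groups, each of size at least $L/\Lambda^4$. Let $Z_r$ be the sum over the first $r$ groups, and put $\tau_r(z)=d_{TV}(Z_r,Z_r+z)$. This function is even and subadditive in $z$, and nonincreasing in $r$.

Put $\gamma_r=3^{-r}\varepsilon/2$. We construct contexts $u_r$ and sets $\mathcal B_r\subseteq\mathcal W$ with
$$|\mathcal B_r|\le|\mathcal W|L^{-r\varepsilon/2},\qquad\tau_r(v_{u_r,w})\le L^{-\gamma_r}\quad\text{for }w\notin\mathcal B_r.\tag{7}$$
Since $|\mathcal W|<L$, the last set is empty. The lemma then follows from (4) and subadditivity.

Start with $\mathcal B_0=\mathcal W$ and any $u_0$. Assume (7) for $r$. The next step is trivial if $\mathcal B_r$ is empty, so assume it is not. Let
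$$\mathcal V=\{(u,w):\tau_{r+1}(v_{u,w})>L^{-\gamma_{r+1}}\}.$$
It suffices to prove
$$\mathbf E_u\,\#\{w:(u,w)\in\mathcal V\}\le|\mathcal B_r|L^{-\varepsilon/2},\tag{8}$$
because we can then choose a context $u_{r+1}$ that does at least as well as the average.

Suppose (8) fails. Call a slot of group $r+1$ *special* if its label lies in $\mathcal V$. Since $\varpi_w\ge L^{\varepsilon-1}$, the expected number $s$ of special slots satisfies
$$s\ge c_0|\mathcal B_r|L^{\varepsilon/2}\Lambda^{-4}.\tag{9}$$

Let $\Omega_j$ be the full content of slot $j$ in this group, including its label and bit. Let $\mathcal S$ reveal which slots are special, and also the contents of all nonspecial slots of the group. Given $\mathcal S$, the $\Omega_j$ remain independent. We bound $\mathcal I=\mathbf I(\Omega;Z_{r+1}\mid\mathcal S)$ in two ways.

*Lower bound.* By (A2), $\mathcal I\ge\sum_j\mathbf I(\Omega_j;Z_{r+1}\mid\mathcal S)$. For a special slot $j$, retain only the information about $\sigma_j$ given its label and $U_j^0$. The part of $\mathcal S$ concerning other slots is independent of $\sigma_j$, so dropping it can only reduce this information.

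What remains is the information about $\sigma_j$ in $\sigma_jv_{u,w}+(Z_{r+1}-U_j)$. Removing the independent summand $U_j$ cannot make a shift harder to detect. By (A3), this information is at least $\frac12\tau_{r+1}(v_{u,w})^2$. Therefore
$$\mathcal I\ge\tfrac12sL^{-2\gamma_{r+1}}.\tag{10}$$

*Upper bound.* Put $U_j'=\sum_{w\notin\mathcal B_r}U_j(w)v_{u_r,w}$. By (4), $Z_{r+1}$ is determined by
$$O=Z_r+\sum_jU_j'\qquad\text{and}\qquad\Big(\sum_jU_j(w)\Big)_{w\in\mathcal B_r}.$$
The second object consists of $|\mathcal B_r|$ integers of size $O(L)$, so its entropy is $O(|\mathcal B_r|\Lambda)$. For the first, (A2) gives
$$\mathbf I(\Omega;O\mid\mathcal S)\le\sum_j\mathbf I(U_j';Z_r+U_j'\mid\mathcal S).$$
Nonspecial slots contribute zero. For a special slot, $U_j'$ takes $e^{O(R)}$ values, and (7) gives $\tau_r(U_j')=O(RL^{-\gamma_r})$ for each of them. By (A4), the slot contributes $\tilde O(L^{-\gamma_r})$. Thus
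$$\mathcal I=\tilde O\big(|\mathcal B_r|+sL^{-\gamma_r}\big).$$

By (9), this is $\tilde O(sL^{-3\gamma_{r+1}})$, which contradicts (10). Hence (8) holds. ◀

**Proof of Lemma 7.** Choose $2J$ disjoint families of slots, each of size $n_0=\lceil L/\Lambda^3\rceil$. Let $Z'$ be the sum over the last $J$ families.

*Step 1: measures with vanishing moments.* We claim that if $\nu$ is short and $M_m(\nu)=0$ for all $m<J$, then
$$|\nu*\mathrm{Law}(Z')|_1=\tilde O(L^{-3}).\tag{11}$$
Fix a context $u$ and a function $F:\mathcal L\to[-1,1]$. For $z\in\mathbb Z^{\mathcal W}$, put $f(z)=\mathbf EF(Z'+\sum_wz_wv_{u,w})$. On $\mathcal L$, this equals $\mathbf EF(Z'+z)$.

Apply Lemma 6 once to each of the $J$ families. It shows that every $J$-th order coordinate difference of $f$ is at most $\eta=(4kL^{-c_*})^J=\tilde O(L^{-3})$ in absolute value.

Subtract from $f$ its Newton polynomial of degree less than $J$ at the origin. The remainder has the same differences of order $J$, and all its lower-order differences vanish at $0$. Summing $J$ times along shortest lattice paths bounds the remainder at $z$ by $|z|_1^J\eta$. The polynomial integrates to zero against $\nu$, which proves (11).

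*Step 2: measures with a prescribed leading moment.* Let $E_{j,w}$ be the event that slot $j$ has a label with second entry $w$. Put
$$\zeta_{j,w}=\frac{2(2\sigma_j-1)\mathbf 1_{E_{j,w}}}{c_0\varpi_w},\qquad\alpha_{j,w}=\mathbf E\big[\zeta_{j,w}[U_j]\big]=\mathbf E\big[[U_j^0]*([v_{u,w}]-[0])\bigm|E_{j,w}\big].$$
Let $\mu_j=\mathrm{Law}(U_j)$ and $\mu_j^-=\sum_{r=0}^{J-1}([0]-\mu_j)^{*r}$. Then $\mu_j^-*\mu_j=[0]-([0]-\mu_j)^{*J}$ has the same moments as $[0]$ below order $J$.

For $l\le J$, let $\bar\zeta_{l,w}$ and $\beta_{l,w}$ be the averages of $\zeta_{j,w}$ and of $\alpha_{j,w}*\mu_j^-$ over family $l$. For a tensor $T$ of order $1\le m<J$ with $|T|_1=\tilde O(1)$, define the short measure
$$T[\beta]=\sum_{w_1,\dots,w_m}T(w_1,\dots,w_m)\,\beta_{1,w_1}*\cdots*\beta_{m,w_m}.$$
Define the random variable $T[\zeta]$ in the same way, using products of the $\bar\zeta_{l,w_l}$.

The families are independent, and $\mathbf E\bar\zeta_{l,w}\bar\zeta_{l,w'}=4\cdot\mathbf 1_{w=w'}/(c_0n_0\varpi_w)$. Hence $\mathbf E\,T[\zeta]^2=\tilde O(\|T\|^2)$, and the measure $\mathbf E[T[\zeta][Z]]$ has $\ell^1$ norm $\tilde O(\|T\|)$.

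Compare this measure with $T[\beta]*\mathrm{Law}(Z)$. For each choice of words $w_l$ and slots $j_l$, the corresponding terms differ by
$$\alpha_{j_1,w_1}*\cdots*\alpha_{j_m,w_m}*\big(\mu_{j_1}^-*\mu_{j_1}*\cdots*\mu_{j_m}^-*\mu_{j_m}-[0]\big)*\mathrm{Law}\Big(Z-\sum_lU_{j_l}\Big).$$
The last factor contains $Z'$ as an independent summand. The product of the other factors is short, and its moments vanish below order $J$. So (11) gives
$$|T[\beta]*\mathrm{Law}(Z)|_1=\tilde O(\|T\|+L^{-3}).\tag{12}$$

*Step 3: the moments of $T[\beta]$.* We can write
$$\beta_{l,w}=\mathbf E_u\big[([v_{u,w}]-[0])*\omega_{l,u,w}\big],$$
where each $\omega_{l,u,w}$ is short and has total mass one. Thus $\beta_{l,w}$ has mass zero and first moment $\mathbf E_uv_{u,w}$.

Suppose $T$ is symmetric and lies in the $m$-th tensor power of the space of circulations. By (4),
$$M_r(T[\beta])=0\quad(r<m),\qquad M_m(T[\beta])=m!\,T.\tag{13}$$
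We claim also that
$$\|M_r(T[\beta])\|=\tilde O(\|T\|)\qquad(m<r<J).\tag{14}$$

Let $K_{l,r}$ be the linear map $e_w\mapsto M_r(\beta_{l,w})$. Each moment in (14) is a sum of $O(1)$ tensors $(K_{1,r_1}\otimes\cdots\otimes K_{m,r_m})T$, with their factors permuted. It therefore suffices to show that each $K_{l,r}$ has operator norm $\tilde O(1)$.

Let $A$ be the matrix whose column $w$ is $\mathbf E_u|v_{u,w}|$, with absolute values taken entrywise. Its column sums are at most $2k$. Also $A\varpi\le2k\varpi$ entrywise, because for random $u$ and $w$ every $k$-mer of $uw$ or $uw^-$ has the product law of its row. By Cauchy–Schwarz,
$$(Ax)_y^2\le2k\varpi_y\sum_wA_{yw}x_w^2/\varpi_w,$$
and so $\|Ax\|\le2k\|x\|$.

Now split $K_{l,r}$ into $r$ maps using
$$(z+v)^{\otimes r}-z^{\otimes r}=\sum_{s=1}^rz^{\otimes(s-1)}\otimes v\otimes(z+v)^{\otimes(r-s)}.$$
All vectors involved have norm at most one. Under any one of these maps, the images of $e_w$ and $e_{w'}$ have inner product at most $\tilde O(1)\langle Ae_w,Ae_{w'}\rangle$ in absolute value. The image of $x$ thus has norm $\tilde O(\|A|x|\|)=\tilde O(\|x\|)$. This proves (14).

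*Step 4: removing the moments in order.* Put $\nu_1=\nu-M_0(\nu)[0]$. For $1\le m<J$, put
$$T_m=M_m(\nu_m)/m!,\qquad\nu_{m+1}=\nu_m-T_m[\beta].$$
Every $\nu_m$ is short, and by (13) its moments vanish below order $m$. By (14) and induction, $\|T_m\|=\tilde O(\sum_{r<J}\|M_r(\nu)\|)$. Apply (12) to each $T_m$ and (11) to $\nu_J$. ◀

**Proof of Lemma 8.** Let $\xi_t$ be the derivative in $\theta$ of the log-probability of site $t$. Then
$$\frac d{d\theta}\mathrm{Law}(W)=\sum_t\mathbf E\big[\xi_t[W]\big].$$
The variable $|\xi_t|$ is at most a constant times the number of columns in site $t$. Also $\mathbf E[\xi_t\mid S]=0$, since the law of $S$ does not depend on $\theta$.

Sites within $(J+2)R$ of an end of $I$ contribute $O(R)$ in total. We show that every other site $t$ contributes $\tilde O(\Gamma_k^{1/2}/L)$ after convolution with $\mathrm{Law}(Z)$. By Lemma 1(3), we may evaluate $\Gamma_k$ at $p(\theta)$.

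*Step 1: reduction to an isolated interval.* Form a window from site $t$ and $J$ blocks of $R$ sites on each side. Condition on all sites outside it. Let $\mathcal E$ be the event that each site of the window has at most $R$ columns and each block has at least $2k$ bottom letters. Its complement makes a negligible contribution.

Let $W^0$ be the spectrum of $I$ with the window removed, and put $U=W-W^0\in\mathcal L$. The measure $\nu=\mathbf E[\xi_t\mathbf 1_{\mathcal E}[U]]$ is short. By Lemma 7, it suffices to bound its moments of order $m<J$ by $\tilde O(\Gamma_k^{1/2}/L)$.

Call the outer boundary of each block a *cut*. Let $\Delta_c$ be the count vector of the $k$-mers that straddle cut $c$. For a set $\mathcal C$ of cuts, put $U^{\mathcal C}=U-\sum_{c\in\mathcal C}\Delta_c$. A $J$-th difference of a polynomial of degree $m<J$ vanishes. Applying this fact on each side of $t$ gives
$$U^{\otimes m}=\sum_{\mathcal C}(-1)^{|\mathcal C|}(U^{\mathcal C})^{\otimes m},$$
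where the sum is over sets with at least one cut on each side.

On $\mathcal E$, no $k$-mer straddles two cuts. Hence $U^{\mathcal C}=W_K+U''$, where $K$ is the piece containing $t$, $W_K$ is its spectrum, and $U''$ depends only on other sites. We have $\|U''\|\le1$ on $\mathcal E$. The event $\mathcal E$ also factors into an event $\mathcal E_K$ on $K$ and an event on the other sites.

It therefore suffices to bound the tensors $\mathbf E[\chi W_K^{\otimes r}]$, where $\chi=\xi_t\mathbf 1_{\mathcal E_K}=O(R)$. With tildes denoting an independent copy, we will prove
$$\sum_{r\ge0}\frac{\|\mathbf E[\chi W_K^{\otimes r}]\|^2}{r!}=\mathbf E\big[\chi\tilde\chi\,e^{\langle W_K,\tilde W_K\rangle}\big]=\tilde O(\Gamma_k/L^2).\tag{15}$$

Write $W_K=(X_K,Y_K)$, and put $B_1=\langle X_K,\tilde X_K\rangle$ and $B_2=\langle Y_K,\tilde Y_K\rangle$. Both lie in $[0,1]$ whenever $\chi\tilde\chi\ne0$. We treat the three terms of
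$$e^{B_1+B_2}=e^{B_1}+(e^{B_2}-1)+(e^{B_1}-1)(e^{B_2}-1).$$

*Step 2: the top row.* Since $\mathbf E[\xi_t\mid S]=0$, the first term would contribute zero without the indicator of $\mathcal E_K$. Its contribution is therefore negligible.

*Step 3: the bottom row.* Fix $\tilde Y_K$ with $|\tilde Y_K|_1=\tilde O(1)$, and put $b(y)=e^{\langle e_y,\tilde Y_K\rangle}-1$. Then $0\le b\le\tilde O(L^{-\varepsilon})$ and $\mathbf E_{\pi'}b=\tilde O(1/L)$.

Let $b_j$ be the value of $b$ at the $j$-th bottom $k$-mer of $K$, or zero if there is none. On $\mathcal E_K$,
$$e^{B_2}-1=\sum_jb_j\prod_{j<l<j+k}(1+b_l)+O\Big(\sum_j\sum_{l\ge j+k}b_jb_l\Big).\tag{16}$$
The error has $\tilde O(1)$ terms. Each has mean $\tilde O(L^{-2})$, because disjoint words in the infinite bottom row are independent.

Away from the right end of $K$, each term of the main sum is the same bounded function $\varphi$ of $2k-1$ consecutive letters. Continue $K$ to the right with fresh sites. Let $\Phi_s$ be the sum of $\varphi$ over the bottom words that start in site $s$. On $\mathcal E_K$, the main sum equals $\sum_{s\in K,\,s\le t}\Phi_s$ plus a function of the sites after $t$.

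Remove the indicator of $\mathcal E_K$, at negligible cost. The function of the later sites is independent of $\xi_t$ and contributes zero. By stationarity, what remains is
$$\sum_{r=0}^{r_1}\mathbf E[\xi_r\Phi_0],\qquad r_1=t-\min K\ge R.\tag{17}$$

Whether a column belongs to site $0$ is determined by the earlier columns. Summing over columns therefore gives $\mathbf E\Phi_0=\lambda\,\mathbf E_{\pi'}\varphi$, which does not depend on $\theta$.

For $r\ge R$, the sites before $r$ determine $\Phi_0$ except with probability $e^{-\Omega(r)}$. This allows us to differentiate $\mathbf E\Phi_0$ term by term, giving $\sum_{r\ge0}\mathbf E[\xi_r\Phi_0]=0$. It also shows that the terms with $r>r_1$ have negligible sum. Hence (17) is negligible, and the second term contributes $\tilde O(L^{-2})$ to (15).

*Step 4: both rows.* The third term lies between $0$ and $4B_1B_2$. Its contribution is at most
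$$\frac{\tilde O(1)}{L^2}\sum_{x,y}\frac{\big(\mathbf E[\mathbf 1_{\mathcal E_K}X_K(x)Y_K(y)]\big)^2}{\pi(x)\pi'(y)}$$
in absolute value. On $\mathcal E_K$, there are $\tilde O(1)$ choices for the starting columns of the two words. The inner expectation is thus bounded by a sum of $\tilde O(1)$ of the laws in Lemma 1(2). The contribution is $\tilde O(\Gamma_k/L^2)$, which completes the proof of (15). ◀

### B.2 The upper bounds

In this subsection we enlarge $R$ to $\lceil\Lambda^{13}\rceil$. The word length $n$ will be $O(\Lambda^{12})$. Except with negligible probability, the sites are *regular*: each has at most $R$ columns, and any $R-1$ consecutive sites have at least $n+3$ bottom letters.

Fix $ab$. For $i,t\le L$ and $l\le R$, consider the top word starting at position $i$ and the bottom word starting at the $l$-th bottom letter of site $t$, both of length $n+3$. Let $F_{i,t,l}$ be the value of $F_{ab}$ on these words. Set it to zero if either word does not exist, or if the bottom word extends beyond site $t+R-1$. These restrictions depend only on column types.

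Call the term *near* if $|i-t|\le R$, and *far* otherwise. Let $V_i(h)$ be the sum of the near terms with first index $i$. It depends only on the sites in $[i-R,i+2R]$. For $i\le L-3R$, Lemma 2 gives
$$\mathbf EV_i(h)=\kappa m_{ab}\mathbf E_{P_n}h+(\text{negligible})\cdot\max h.\tag{18}$$

**Proof of Theorem 3, part 2.** Take $n=k-3=O(\Lambda)$, and write $\|h\|_2^2=\mathbf E_{\pi\times\pi'}h^2$. On regular sites, $T_{ab}=\sum F_{i,t,l}$. We first show that
$$\mathbf E\Big(\frac1L\sum F_{i,t,l}-\kappa m_{ab}\mathbf E_{P_n}h\Big)^2=\tilde O(\|h\|_2^2).\tag{19}$$

Every $n$-word has probability at least $1/L$ under $\pi$ and under $\pi'$. Thus $\max h\le L\|h\|_2$. Moreover, $\mathbf Eh(x,y)^2\le L\|h\|_2^2$ under any joint law in which $y$ has the product law $\pi'$.

It follows that $\mathbf EV_i^2=\tilde O(L\|h\|_2^2)$. By local dependence, $\sum_iV_i$ has variance $\tilde O(L^2\|h\|_2^2)$. Its mean is given by (18), with an error $\tilde O(\sqrt L\|h\|_2)$ from the last $3R$ terms.

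A far term has second moment $O(\|h\|_2^2)$, since its two words are independent. Consider the product of two far terms. If one of the indices $i,t,i',t'$ is more than $R$ from the other three, then the leading factor $\psi$ of that word makes the product have mean zero given the types. Each far term is therefore orthogonal to all but $\tilde O(1)$ others. Their sum has second moment $\tilde O(L^2\|h\|_2^2)$, which proves (19).

To choose $h$, take a grid of mesh $\Lambda^{-2}$ in $\Theta$. For a grid point $p^\circ$, with bottom letter law $\pi^\circ$, put
$$h^\circ(x,y)=\frac{P_n^\circ(x,y)}{\pi(x)\pi^\circ(y)\sqrt{\Gamma_n(p^\circ)}}.$$
Select the grid points for which $\pi^\circ$ is within $1/\Lambda$, in each coordinate, of the empirical law of the first letters of the $k$-mers counted by $Y$. Let $h$ be the sum of their weights $h^\circ$.

By Hoeffding's inequality and a union bound over the length of $S'$, two things hold with probability $1-o(1)$. The grid point nearest to $p$ is selected, and every selected point has $|\pi^\circ-\pi'|_\infty\le2/\Lambda$. The latter condition implies $\|h^\circ\|_2=O(1)$. For the nearest point, Lemma 1 gives $\mathbf E_{P_n}h^\circ=\Omega(\Gamma_k^{1/2})$.

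Apply (19) and Chebyshev's inequality to each of the $\tilde O(1)$ grid points with $|\pi^\circ-\pi'|_\infty\le2/\Lambda$. The statistics are linear in $h$, and all weights are nonnegative. So, with probability $1-o(1)$,
$$T_{ab}/L=m_{ab}\bar T+\tilde O(1)$$
for a common factor $\bar T=\Omega(\Gamma_k^{1/2})$.

If $\Gamma_k$ exceeds a sufficiently large power of $\Lambda$, substitution in (2) gives the claim. Otherwise the claim holds because $\Theta$ is bounded. ◀

**Proof of Theorem 3, part 3.** *The weight.* We use a correlation test in the spirit of the block statistics of [7, 13]. Let $n_1=\lceil\Lambda^{12}\rceil$ and $n=\lceil(\lambda_{\max}+2)n_1\rceil$, where extrema are taken over $\Theta$. For each multiple $\lambda^\circ$ of $1/n_1$ in $[0,\lambda_{\max}]$, put
$$Q_{\lambda^\circ}(x,y)=\sum_{i\le n_1}\psi(x_i)\sum_{j\ge1:\ |j-\lambda^\circ i|\le n_1^{2/3}}\psi(y_j).$$
Let $h=1$ if some $Q_{\lambda^\circ}$ is at least $\kappa_{\min}n_1/2$, and let $h=0$ otherwise.

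Suppose all $2n$ letters are independent, each with law $\pi$ or uniform. By Hoeffding's inequality, all inner sums have absolute value at most $\Lambda n_1^{1/3}$, except with negligible probability. A second application, conditional on $y$, shows that $\Pr[h=1]$ is negligible.

Under $P_n$, take $\lambda^\circ$ nearest to $\lambda$ and condition on the types. The conditional mean of $Q_{\lambda^\circ}$ counts the copy columns in the band. By the law of large numbers and Kolmogorov's maximal inequality, it is $(\kappa+o(1))n_1$ with probability $1-o(1)$. The conditional variance is $O(n_1^{5/3})$, since each summand is correlated with at most one other. Hence $\mathbf E_{P_n}h=1-o(1)$.

*The statistics.* Let $\ell=\lceil(1+\varepsilon/2)\Lambda/\ln(1/\pi_{\max})\rceil$, so that $\ell+3\le k$. With probability $1-o(1)$, both strings have length at least $k$. The data then determine their sets of substrings of each length up to $\ell+3$.

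Take each distinct substring of $S$ of length $a+1+\ell$. Repeatedly append the letter that follows its last $\ell$ letters in $S$, provided there is exactly one such letter. Stop at length $a+1+n$, and discard the word if the extension gets stuck earlier. Do the same in $S'$, with $b$ in place of $a$. Let $T_{ab}$ be the sum of $F_{ab}$ over all pairs of resulting words, and use (2).

Given the types, two different positions in one row carry the same word of length $r$ with probability at most $\pi_{\max}^r$, even if the words overlap. By union bounds, with probability $1-o(1)$ the sites are regular and the following hold:

1. The final $\ell$-mer of each row occurs only once in that row.
2. No $n$-word occurs twice in a row.
3. No $\ell$-mer occurs twice in a row within $9R$ consecutive sites.
4. The weight $h$ vanishes on every pair of a top and a bottom word that occupy disjoint intervals of sites.

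By property 1, a completed extension is the true continuation of every occurrence of its starting word. By property 2, that occurrence is unique. By property 4, only near pairs contribute.

Fix $4R<i\le L-4R$. Call an occurrence of an $(\ell+1)$-mer *external* if it spans at most $R$ consecutive sites, all outside $[i-3R,i+3R]$. Call a word *blocked* if one of its $(\ell+1)$-mers differs in exactly the last letter from an external one in the same row. Let $h_i(x,y)$ be $h(x,y)$ if neither word is blocked, and zero otherwise.

By property 3, an extension in a near term with first index $i$ gets stuck exactly when its $n$-word is blocked. On the event above, therefore,
$$T_{ab}=\sum_{4R<i\le L-4R}V_i(h_i)+\tilde O(1).\tag{20}$$

*The mean.* The function $h_i$ is independent of the sites in $[i-R,i+2R]$, and it is the same for all four statistics. By (18), the sum in (20) has mean $\kappa m_{ab}\sum_i\mathbf E[\mathbf E_{P_n}h_i]$, up to a negligible error. An independent random word is blocked with probability $\tilde O(L\pi_{\max}^\ell)=o(1)$. The common factor $\sum_i\mathbf E[\mathbf E_{P_n}h_i]$ is thus $(1-o(1))L$.

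*The variance.* Each $V_i(h_i)$ is bounded by $\tilde O(1)$. Resample site $t$. The terms with $|i-t|\le5R$ change by $\tilde O(1)$ in total.

Condition on the sites within $R$ of $t$, including both versions of site $t$. This fixes the occurrences of $(\ell+1)$-mers spanning at most $R$ sites that are created or destroyed. Their number $\tilde s$ satisfies $\mathbf E\tilde s^2=\tilde O(1)$.

Any other term $V_i(h_i)$ can change only if one of its words contains the first $\ell$ letters of such an occurrence. This event has conditional probability $\tilde O(\tilde s/L)$. These events are independent for indices more than $3R$ apart. The number of changed terms therefore has second moment $\tilde O(1)$.

By (A5), the sum in (20) has variance $\tilde O(L)$. Chebyshev's inequality and (2) now give error $\tilde O(L^{-1/2})$ with probability $1-o(1)$. ◀

## C Proofs of helper lemmas

**Proof of Lemma 1.** Cauchy–Schwarz gives $\Gamma_n\ge1$. Since $P_n(x,y)\le\pi'(y)$, we have $\Gamma_n\le\sum_{x,y}P_n(x,y)/\pi(x)=4^n$. The bound on $\Gamma_{n+1}$ follows from $\sum_{a,b}P_{n+1}(xa,yb)^2\le P_n(x,y)^2$.

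For part 2, suppose the top word starts first. The pair is obtained from a sample of $P_n$ by prepending an independent random number of independent $\pi$-letters to $x$, and then truncating to length $n$. This operation preserves $\pi\times\pi'$, so (A1) applies. The other case is symmetric.

For part 3, the first $R=\lceil\Lambda^2\rceil$ columns determine both words, except with negligible probability. The likelihood ratio of these columns is $(1+O(\Lambda^{-2}))^R=O(1)$. The product weights of bottom words also change by a bounded factor. They are at least $L^{-O(1)}$, as are the top weights, so the additive error remains negligible in (1). ◀

**Proof of Lemma 2.** Given the types, different columns are independent, and $\psi$ of any letter has mean zero.

Suppose $x_i$ and $y_j$ lie in different columns. The earlier of the two letters is then independent of all other letters used by $F_{ab}$, so the mean is zero. The mean is also zero if they share a redraw column. If they share a copy column, their factor $\psi^2$ has mean one and is independent of all later columns. The letter $x_i$ lies in a copy column with probability $\kappa$, and the words that follow have law $P_n$. This proves the formula for $F_{00}$.

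For the other three functions, the same argument forces $x_{i+a}$ and $y_{j+b}$ to share a copy column. Between the two copy columns there must be no column, one deletion, or one insertion, for $ab=11,21,12$ respectively. These configurations contribute the factors $q_c$, $q_dq_c$ and $q_iq_c$. ◀
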